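# No Computable Size Bound for the Limiting Knowledge Distillation Decision Tree of a Fixed ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box model is often interpreted by distilling it into a decision tree. The knowledge distillation decision tree (KDDT) of Lu and Lee stabilizes each greedy split with a large uniform sample of pseudo-data, and adds interpretable nodes until their explanation indices pass a target such as 70%. Its theory does not say how many nodes or pseudo-observations are needed. We study the tree obtained in the limit of unlimited pseudo-data, under the squared-error criterion, with explanation measured as a share of the teacher's variance. We construct one ReLU network, with two hidden layers and rational weights, on which greedy splitting simulates a counter machine whose input is encoded in the sampling region. Given the region, it is undecidable whether the limit tree explains less than 1% or more than 99% of the variance, although three splits always suffice to explain 99%. When the target is reached, the number of nodes has no computable bound. Neither has the uniform sample size needed to find the split variables by any rule that treats the covariates symmetrically. With one transcendental parameter in the weights, the same holds with a unique optimal split at every node. For polynomial teachers with rational coefficients, by contrast, the limiting explained share is computable.

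## 1 Introduction

Neural networks and ensembles predict well but are hard to inspect. One remedy is to label artificial covariate values with the fitted model, the teacher, and to train a decision tree on these pseudo-data. The resulting interpretation is credible only if it does not change with the random sample. Lu and Lee (2022) address this problem with the knowledge distillation decision tree (KDDT). They state convergence theorems for a greedy split under uniform sampling and a unique optimal split, and they propose to add stable splits until these explain a prescribed share of the teacher. The natural next step is a quantitative theory that bounds the number of splits and the amount of pseudo-data in terms of the teacher.

Several studies give results in this direction. Zhou, Zhou and Hooker (2018) and Zhou, Xu and Hooker (2022) choose the pseudo-sample size by hypothesis tests. Banerjee and McKeague (2007) derive the limit law of a single split point. The greedy rule of Breiman et al. (1984) has guarantees for additive functions (Scornet, Biau and Vert, 2015; Klusowski and Tian, 2024) and under sufficient impurity decrease (Chi et al., 2022). Klusowski (2019) studies its infinite-sample version, which is the object considered here.

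On the negative side, Blanc, Lange and Tan (2020) show that a top-down heuristic can build trees superpolynomially larger than necessary. Tan, Klusowski and Balasubramanian (2024) show that interactions such as XOR can force greedy trees to use a sample exponential in the dimension. Both results concern Boolean cubes, where every tree is finite. Caro (2021) and Sehra, Flores and Montañez (2021) prove undecidability results in which the hypothesis class or the learner is an arbitrary program. Andrade, Frongillo and Piliouras (2023) simulate Turing machines by learning dynamics in games. We know of no such simulation by greedy tree induction.

In this paper we show that no computable bounds exist for the limiting squared-error KDDT, even for one fixed ReLU network with two hidden layers. The dimension, the weights and the algorithm are all fixed, and only the rational endpoints of the sampling region vary. The greedy search removes ever thinner slices from the region, and the order of these cuts carries out a computation. Almost all the variance lies in an XOR term that becomes visible exactly when the computation halts. We also show that computable bounds on the number of nodes exist for tree ensembles, and for rational polynomial teachers whose limit tree exceeds the target by a fixed margin.

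Section 2 defines the limit tree and summarizes the results. Section 3 constructs the teacher, and Section 4 discusses the scope of the example. Formal statements and proofs are collected in Appendix A.

## 2 Limiting Knowledge Distillation Decision Tree

### 2.1 Prerequisites

Covariates are continuous or take values in $\{-1,1\}$. A *region* $R$ is a product of bounded nondegenerate intervals and nonempty subsets of $\{-1,1\}$. It is *rational* if its endpoints are. We write $E_R$ and $\mathrm{Var}_R$ for moments under the uniform distribution on $R$. The root region is $\mathbb S$, and $P$ is the uniform distribution on it. The teacher $f$ is bounded on $\mathbb S$ and has positive variance.

A split divides $R$ along one covariate. If the left child has relative volume $\nu$ and the means of $f$ on the children are $\mu_l$ and $\mu_r$, the *gain* of the split is

$$\Delta=\nu(1-\nu)(\mu_l-\mu_r)^2=\frac{\nu}{1-\nu}\,(E_Rf-\mu_l)^2. \tag{1}$$

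Maximizing the gain is the same as minimizing the sum of squared errors (SSE).

**Definition 1 (Limit tree).** An *optimal split* is a split whose gain is maximal and positive. The *limit tree* is obtained by applying optimal splits recursively, starting from $\mathbb S$. A node at which all gains vanish is terminal. Ties, if any, are broken by the smallest covariate index and then the smallest threshold.

Lemma 1 confirms that the sampled KDDT converges to any finite top part of this tree on which the optimal splits are unique.

**Definition 2 (Explanation indices).** A *set of interpretable nodes* is a finite set $I$ of split nodes of the limit tree that is closed under taking ancestors. The leaves it creates are the *predictive nodes*. For $i\in I$ and a predictive node $j$, put

$$XI_i=\frac{P(R_i)\Delta_i}{\mathrm{Var}_{\mathbb S}f},\qquad PXI_j=\frac{P(R_j)\mathrm{Var}_{R_j}f}{\mathrm{Var}_{\mathbb S}f},\qquad XI(I)=\sum_{i\in I}XI_i=1-\sum_jPXI_j .$$

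These are the population versions of Lu and Lee's indices. Data proportions are replaced by volumes, and the subtrees at predictive nodes are taken to fit the teacher exactly.

**Definition 3 (Attainable explanation and interpretation size).** Let

$$XI_\infty(f,\mathbb S)=\sup_I XI(I),\qquad L(f,\mathbb S)=\min\{|I|:XI(I)>70\%\},$$

where $\min\emptyset=\infty$.

In whatever order nodes are expanded, the 70% stopping rule needs at least $L$ of them. Breadth-first expansion reaches the target if and only if $L<\infty$. We also consider the *largest-PXI rule*, which splits the predictive node with the largest $PXI$ until $XI(I)>70\%$.

### 2.2 Limits of a Quantitative Theory

Fix a two-counter machine with an undecidable halting problem, and let $H(m)\le\infty$ be its running time on input $m$. Theorem 1 gives a single network $f$ and computable rational regions $\mathbb S_m$ with the following behavior.

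- **The machine does not halt.** Then $XI_\infty(f,\mathbb S_m)<1\%$.
- **The machine halts.** Then $XI_\infty(f,\mathbb S_m)>99\%$ and $H(m)\le L(f,\mathbb S_m)<\infty$.

In the second case, Theorem 2 shows that symmetric selection rules need at least a constant times $3^{H(m)}$ uniform pseudo-observations at one of the required nodes. Table 1 compares classes of teachers.

**Table 1.** Is there a computable bound on $L$, for rational regions, that is valid whenever $XI_\infty>99\%$?

| Teacher | Criterion | Answer | Result |
|---|---|---|---|
| One fixed ReLU network with two hidden layers | SSE | No | Theorem 1, Corollary 1 |
| The sign of one such network | Size-weighted Gini | No | Corollary 2 |
| Polynomials with rational coefficients | SSE | Yes | Theorem 3 |
| Ensembles of axis-aligned trees | SSE | Yes | Theorem 3 |

## 3 Construction of the Teacher Model

The computation must take place in a node that keeps almost all the volume, since a small node cannot move the explanation index. We therefore use covariates that enter through a hinge $x_+=\max(x,0)$ and range over $[-1,\delta]$, with $\delta$ small. The optimal split of such a hinge lies near $\delta/3$; Xu, Cai and Tan (2026, Example 7.1) also study this end cut. Repeated cuts shrink $\delta$ geometrically and never touch $[-1,0]$. The number of cuts on a covariate can only grow, so we first rewrite the machine in terms of increasing time stamps.

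### 3.1 Counter Machine and Time Stamps

A two-counter machine has states $1,\dots,K$ and two nonnegative integer counters. One step changes the state and changes each counter by at most one, in a way that depends only on the state and on which counters are zero. State 1 is the absorbing halting state.

We use the theorem of Minsky (1967, Chapter 14) that there is such a machine for which it is undecidable, given $m$, whether the run from state 2 with counters $(m,0)$ halts. Fix this machine. By adding initial dummy steps we may assume that $H(m)\ge2$.

Let $(\iota_k,c_k,c_k')$ be the state and the counters after $k$ steps, and put

$$g_{3k+1}=\iota_k,\qquad g_{3k+2}=K+1+c_k,\qquad g_{3k+3}=K+1+c_k'.$$

For $j\ge6$, the entries $g_{j-5},\dots,g_{j-1}$ contain the configuration that determines $g_j$. Its position can be recognized, because the state entries are exactly those that are at most $K$. Listing the finitely many positions, states and zero patterns gives a Boolean combination $\mathrm{Next}$ of integer linear inequalities, independent of $m$, such that

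$$\mathrm{Next}(g_{j-5},\dots,g_{j-1},y)\iff y=g_j .$$

We store the $g_j$ as delays between events, an idea familiar from timed automata (Alur and Dill, 1994). Let

$$t_0=C_0+10^4(K+m+3),\qquad T_5=t_0-1,\qquad T_j-T_{j-1}=g_j\quad(j\ge1),$$

where $C_0$ is a large integer independent of $m$. There are six *registers* $i=0,\dots,5$. Register $i$ holds a stamp $\tau_i$, initially $T_i$, and its *age* in round $t$ is $A_i=t-\tau_i$. With register indices taken modulo 6, define seven *guards*.

- **Guard $i\le5$.** $A_i>A_{i+1}>\dots>A_{i+5}$ and $\mathrm{Next}(A_i-A_{i+1},\dots,A_{i+4}-A_{i+5},A_{i+5})$.
- **Guard 6.** Two ages differ by exactly 1.

The *stamp process* runs in rounds $t=t_0,t_0+1,\dots$. In each round it checks guards $0,\dots,6$ in order, using the current stamps. If guard $i\le5$ holds, it sets $\tau_i=t$. If guard 6 holds, it stops.

### 3.2 Hinge Teacher

Lemma 4 provides integer polynomials $q_0,\dots,q_6$ in $\xi=(\xi_0,\dots,\xi_5)$. The sign of $q_i$ gives the truth value of guard $i$ when each $\xi_k$ is close in ratio to $9^{5A_k}$. Let $D\ge1$ bound their total degrees, and put $M=5D+400$.

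The teacher has two binary covariates $b_1,b_2$ and $d=28+M+6D$ *hinge covariates* $x_j$, with features $z_j=2(x_j)_+$. We name each hinge covariate after its feature.

- **Switch covariates.** $\alpha_i,\alpha_i',\beta_i,\beta_i'$ for $i=0,\dots,6$.
- **Clock covariates.** $\gamma_1,\dots,\gamma_M$.
- **Register covariates.** $r_{i,l}$ for $i=0,\dots,5$ and $l=1,\dots,D$.

Switch and clock covariates are called *control covariates*. Give them rational weights $w_j\in[1,2]$ that are equal within each parenthesis of the following list and otherwise strictly decrease along it:

$$(\alpha_0,\alpha_0',\beta_0),\ \beta_0',\ \dots,\ (\alpha_6,\alpha_6',\beta_6),\ \beta_6',\ \gamma_1,\dots,\gamma_M .$$

The teacher is assembled from four kinds of terms.

(1) *Schedule.* Let $B$ be the elementary symmetric polynomial of degree 6 in the weighted control features $w_jz_j$.

(2) *Reading.* Obtain $Q_i$ from $q_i$ by replacing each monomial $\prod_k\xi_k^{n_k}$ by

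$$\gamma_1\gamma_2\cdots\gamma_{8+5(D-\sum_kn_k)}\ \prod_{k=0}^5 r_{k,1}\cdots r_{k,n_k}. \tag{2}$$

(3) *Writing.* Let $\Gamma_i=(\alpha_i'-\alpha_i)(\beta_i-\beta_i')$. Let $\lambda_i>0$ be the rational value of $\partial B/\partial\alpha_i'$ when $\alpha_i$, $\beta_i$ and all features of switches $0,\dots,i-1$ equal $1/9$, and the other control features equal 1. Choose distinct rationals $\omega_1,\dots,\omega_D\in[1/4,1/2]$, and put

$$W_i=\frac{81}{64}\lambda_i\sum_{l=1}^D\omega_lr_{i,l}\quad(i\le5),\qquad W_6=\gamma_1\cdots\gamma_5 .$$

(4) *Removal of other ties.* For $\eta\in[0,1]$, let $G_\eta=\sum_{j=1}^d\eta^j\prod_{k\ne j}z_k$.

The hinge teacher is

$$h=b_1b_2+b_1\Gamma_6+B+\sum_{i=0}^6\big[(\alpha_i-\alpha_i')Q_i+\Gamma_iW_i\big]+G_\eta . \tag{3}$$

It is multilinear in $(z,b)$ and does not depend on $m$.

To define the sampling region, let $\phi(\theta)=(3\theta+2\theta^2)/(1+\theta)$, an increasing bijection of $(0,\infty)$. Define $(\delta_u)_{u\ge t_0}$ by

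$$\delta_{5t_0}=3^{-5t_0},\qquad \delta_u=\phi(\delta_{u+1}).$$

**Definition 4 (Level and spine).** A hinge covariate has *level* $u$ in a region if its interval is $[-1,\delta_u]$. In the root $\mathbb S_m$, the control covariates have level $t_0$, each $r_{i,l}$ has level $5T_i$, and $b_1,b_2$ are unrestricted. The *spine* is the path from the root that always takes the left child, up to and including the first node split on a binary covariate.

Lemma 2 gives $t_0\le5T_i\le5t_0$ for $i\le5$. Hence $\mathbb S_m$ is rational and computable from $m$. Lemma 5 shows that the greedy search makes the following splits.

> **Steps of round $t$ along the spine**
>
> 1. For $i=0,\dots,6$:
>    - If guard $i$ is false, split $\alpha_i',\alpha_i,\beta_i,\beta_i'$ in this order.
>    - If guard $i$ is true and $i\le5$, split $\alpha_i,\beta_i$. Then split the covariates of register $i$ until all have level $5t$. Then split $\alpha_i',\beta_i'$.
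>    - If guard $i$ is true and $i=6$, split $\alpha_6,\beta_6,b_1$. The spine ends.
> 2. Split $\gamma_1,\dots,\gamma_M$ in this order.

### 3.3 ReLU Teacher

A ReLU network cannot multiply exactly, but its conditional means can. We add covariates $v_0,\dots,v_d$, each ranging over $[0,1]$ in $\mathbb S_m$, and put $U_l=\Lambda(v_0+v_l)$ for $l=1,\dots,d$. Here

$$\Lambda(s)=2s_+-4(s-\tfrac12)_++4(s-1)_+-4(s-\tfrac32)_+ ,$$

which equals $2\,\mathrm{dist}(s,\mathbb Z)$ on $[0,2]$. Expand (3) into monomials, and replace each product $\prod_{j\in J}z_j$, with $k=|J|\ge1$, by

$$\sum_{T\subseteq J}(-1)^{k-|T|}\Big(\sum_{j\in T}z_j-U_1-\dots-U_{k-1}\Big)_+ . \tag{4}$$

Express the remaining products by

$$b_1b_2=(b_1+b_2)_++(-b_1-b_2)_+-1,\qquad b_1s_+=(s-1+b_1)_+-(s-1-b_1)_+\quad(s\le2).$$

Call the result $f_\eta$. The quantities $z_j$, $U_l$ and $b_k=(b_k+1)_+-1$ are affine in the outputs of one ReLU layer, so $f_\eta$ has two hidden layers. Its weights lie in $\mathbb Q[\eta]$. In particular, $f_0$ has rational weights.

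## 4 Discussion

Convergence of each split, uniqueness of the optimal splits and the existence of a very small accurate tree do not together bound the size of the limiting KDDT. A quantitative theory must restrict the teacher further. Bounds in terms of the dimension, architecture, weights or Lipschitz constant cannot suffice, because these are fixed in our example. Rescaling the covariates to $[0,1]$ gives an equivalent example in which the region is fixed and only the first layer depends on $m$. A better sampling scheme cannot reduce the number of nodes as long as it targets the same optimal splits.

The example is a worst case. It uses exact cancellations, and its dimension, though fixed, is large. It also concerns the limit tree. With a small pseudo-sample, noise may split $b_1$ early and so produce a short tree that differs from the limit tree. We do not know whether one hidden layer suffices, or how small the dimension can be made.

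## Appendix A: Theorems and Proofs

In the analysis of the construction, $o(1)$ and $\sim$ refer to $C_0\to\infty$. They are uniform in $m$, in $\eta\in[0,1]$, and in all rounds and levels. Constants in $O(\cdot)$ and $\asymp$ depend only on the machine and the fixed choices in Section 3. Only finitely many such estimates are used, and $C_0$ is finally fixed large enough for all of them.

**Lemma 1.** *Let $I$ be a set of interpretable nodes with unique optimal splits, and fix $N$. At each node of $I$, fit $N$ stumps, each on $n$ fresh uniform points from the estimated region. Select the most frequent covariate and any threshold within the range fitted for it. As $n\to\infty$, the selected covariates are correct on $I$ with probability tending to one, and the thresholds converge in probability.*

*Proof.* Extend gains by zero to thresholds outside the region. Every gain, empirical or not, is at most $4\|f\|_\infty^2\min(\nu,1-\nu)$. For $\nu$ bounded away from 0 and 1, it is a uniformly continuous function of $\nu$ and of the means of $f$ times the indicators of the two children.

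The empirical versions of these three quantities converge uniformly in the threshold, at a rate independent of the region, by the uniform law of large numbers for half-lines. Their population versions are continuous in the endpoints of the region, uniformly in the threshold.

So if the estimated region converges to $R$, the empirical gain converges uniformly in probability to the gain on $R$. The latter is continuous and has a unique maximizer, to which each of the $N$ stumps converges. Induction on the depth completes the proof. ∎

**Lemma 2.** *The stamp process stops if and only if $H=H(m)<\infty$. It then stops in round $t^*=T_{3H+1}$, and $t^*-t_0+1\ge H$. Throughout each round $t$, all ages lie in $[0,t/10]$.*

*Proof.* Suppose the current stamps are $T_{j-6},\dots,T_{j-1}$, with $T_k$ in register $k\bmod6$. This holds initially with $j=6$. Among guards $0,\dots,5$, only guard $j\bmod6$ has the required order of ages. It holds exactly when $t-T_{j-1}=g_j$, that is, when $t=T_j$. By induction, the stamps are set at times $T_6,T_7,\dots$ in cyclic order.

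Guard 6 holds exactly when one of the last five gaps equals 1. The first such gap is $g_{3H+1}$. Moreover $T_{3H+1}-T_5\ge3H-4\ge H$.

Now let $T_{j-1}<t\le T_j$, and let $c$ be the largest counter value encoded in $g_1,\dots,g_{j-1}$. Every age is at most $T_j-T_{j-6}\le6(K+2+c)$. If $c>m+1$, each of the values $m+2,\dots,c$ is encoded in $g_6,\dots,g_{j-1}$, so $t\ge(c-m-1)^2/2$. Hence every age is at most $6(K+m+3+\sqrt{2t})$. This is at most $t/10$, because $t\ge10^4(K+m+3)$. ∎

**Lemma 3.** *On $[-1,\delta_u]$, the function $2x_+$ has the unique optimal split $\delta_{u+1}$. Let $a_u$ be its mean and $\sigma_u^2$ its maximal gain. Then $a_u$ is decreasing, and*

$$\delta_u\sim3^{-u},\qquad a_u\sim9^{-u},\qquad \sigma_u\sim\kappa\,27^{-u/2},\qquad\kappa=\sqrt{32/27}.$$

*Proof.* Write $\delta=\delta_u$. The mean on $[-1,\theta]$ is $\theta_+^2/(1+\theta)$. By (1), the gain is strictly increasing for $\theta\le0$. For $0\le\theta<\delta$ it equals

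$$\frac{(\delta-\theta)(\delta+\theta+\delta\theta)^2}{(1+\theta)(1+\delta)^2}. \tag{5}$$

The logarithmic derivative of (5) is

$$(1+\delta)\Big[\frac{2}{\delta+\theta+\delta\theta}-\frac1{(\delta-\theta)(1+\theta)}\Big],$$

which has the sign of $\delta-\phi(\theta)$. This proves the first claim.

Since $\phi(\theta)/\theta=3-\theta/(1+\theta)\in(2,3)$, we have $\delta_{t_0}\le3^{-t_0}$ and $\sum_{u\ge t_0}\delta_u\le2\cdot3^{-t_0}$. Consecutive terms of the sequence $3^u\delta_u$ have ratio $1+O(\delta_{u+1})$, and the term with $u=5t_0$ equals 1. Thus $\delta_u\sim3^{-u}$ uniformly. The other estimates follow from $a_u=\delta_u^2/(1+\delta_u)$ and from (5) with $\theta\sim\delta/3$. ∎

The next lemma uses the rational approximation method of Beigel, Reingold and Spielman (1995).

**Lemma 4.** *For each guard there is an integer polynomial $q$ with the following property. If $A\in\mathbb Z_{\ge0}^6$ and $\xi_k\sim9^{5A_k}$ for all $k$, then $q(\xi)\ge1$ when the guard holds at $A$, and $q(\xi)\le-1$ otherwise.*

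*Proof.* The guard is a Boolean function of $J$ inequalities $\ell_j(A)=c_j+\sum_kc_{jk}A_k\ge0$ with integer coefficients. Let $\Phi:[0,1]^J\to[0,1]$ be its multilinear extension, which is 1-Lipschitz in each argument. Put

$$X_j=3\cdot9^{5c_j}\prod_k\xi_k^{c_{jk}}\sim3\cdot9^{5\ell_j(A)}.$$

Then $X_j\ge2$ if $\ell_j(A)\ge0$, and $X_j\le1/2$ otherwise. Choose an integer $s$ with $J2^{-s}\le1/4$. The number $Y_j=X_j^s/(1+X_j^s)$ is within $2^{-s}$ of the truth value of inequality $j$. Hence $4\Phi(Y)-2$ is at least 1 when the guard holds, and at most $-1$ otherwise.

Write $X_j^s=N_j/N_j'$, where $N_j$ and $N_j'$ are monomials in $\xi$ with positive integer coefficients. Since $\xi_k\ge1-o(1)$, we have $N_j+N_j'\ge1$. By multilinearity of $\Phi$,

$$q=(4\Phi(Y)-2)\prod_j(N_j+N_j')$$

is an integer polynomial, and it has the required property. ∎

**Lemma 5.** *For the teacher $h$ on $\mathbb S_m$, every spine node has a unique optimal split, and the spine follows the steps in Section 3.2. At the start of round $t$, every control covariate has level $t$ and every $r_{i,l}$ has level $5\tau_i$, where the $\tau_i$ are the stamps of the stamp process.*

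*Proof.* The covariates are independent on a region, and $h$ is multilinear. So the conditional mean of $h$ given one covariate is an affine function of its feature. Its *slope* is the corresponding partial derivative of $h$, evaluated at the feature means. In this proof all polynomials are evaluated at these means.

Call the square root of the best gain of a covariate its *score*. By Lemma 3, a hinge covariate of level $u$ has score $\sigma_u|\text{slope}|$. If it is selected, its threshold is unique, and its level in the left child is $u+1$. On the spine both binary covariates have mean zero. Hence $b_2$ has score 0, $b_1$ has score $|\Gamma_6|$, and the first two terms of (3) do not affect the hinge slopes.

*Step 1: orders of magnitude.* Consider a spine node at which all register levels lie in $[4.5t,5t]$ and every control covariate is either *pending* (level $t$) or *done* (level $t+1$), with at least one pending. By Lemma 2, this covers every node met in the induction below.

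All feature means are at most $a_t$, and $c\,9^{-5t}\le W_i\le C\,9^{-4.5t}$ for constants $c,C>0$. The contributions to the slopes are as follows.

- $B$ contributes a positive amount $\asymp9^{-5t}$ to each control slope.
- The writing terms contribute $O(9^{-5.5t})$ to each control slope, and $\frac{81}{64}\lambda_i\omega_l\Gamma_i$ to the slope of $r_{i,l}$.
- The reading terms contribute $O(9^{-8t})$ to each slope, since their monomials have degree at least 9.
- $G_\eta$ contributes $O(9^{-(d-2)t})=o(a_t^{5D+8})$ to each slope.

*Step 2: the schedule.* Fix two control covariates $j$ and $k$. Let $e_4$ and $e_5$ be the elementary symmetric polynomials in the weighted means of the other $M+26$ control features. Then

$$\partial_jB=w_j(e_5+w_kz_ke_4),\qquad \partial_kB=w_k(e_5+w_jz_je_4).$$

If both are pending, then

$$\partial_jB-\partial_kB=(w_j-w_k)e_5,\qquad e_5\asymp9^{-5t}. \tag{6}$$

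Suppose instead that $j$ is pending and $k$ is done. Counting terms gives $5e_5\ge(M+22)a_{t+1}e_4$. Since $a_t\le10a_{t+1}$ and $M\ge400$, we get $w_ja_te_4\le e_5/4$. Therefore $\partial_kB\le2.5\,e_5\le2.5\,\partial_jB$. As $\sigma_t\ge5\sigma_{t+1}$, Step 1 shows that the score of $j$ is at least $2-o(1)$ times that of $k$.

It follows that the best control score is attained only among the pending covariates of largest weight. This score is $\asymp27^{-t/2}9^{-5t}=3^{-23t/2}$. If $\Gamma_i=0$, the covariates of register $i$ have scores $O(\sigma_t9^{-8t})$ and are not selected. If $\Gamma_6=0$, then $b_1$ is not selected.

*Step 3: reading a guard.* Suppose inductively that switches $0,\dots,i-1$ are done, all other control covariates are pending, and each $r_{k,l}$ has level $5\tau_k$ for the current stamps. Then every $\Gamma_k$ vanishes exactly, and so do its first derivatives. The only candidates are $\alpha_i,\alpha_i',\beta_i$. They have the same level, and by (6) they receive exactly the same slope from $B$.

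Put $\xi_k=a_{5\tau_k}/a_t^5\sim9^{5A_k}$. By (2),

$$Q_i=a_t^{5D+8}\,q_i(\xi).$$

The reading terms add $Q_i$, $-Q_i$ and 0 to the three slopes. By Lemma 4, $|Q_i|\ge a_t^{5D+8}$, which dominates the contribution of $G_\eta$. All three slopes are positive. So the unique winner is $\alpha_i$ if guard $i$ is true, and $\alpha_i'$ if it is false.

Below we write $s_t=a_t-a_{t+1}\sim\frac89\,9^{-t}$. The product $s_tW_i$ is at least a constant times $9^{-6t}$, so it dominates every contribution of the reading terms and of $G_\eta$.

*Step 4: a false guard.* After $\alpha_i'$ is split, we have $\alpha_i'-\alpha_i=-s_t$ and $\beta_i=\beta_i'$, so $\Gamma_i=0$. The candidates are $\alpha_i$ and $\beta_i$, which are exactly tied under $B$. The writing term adds 0 to the slope of $\alpha_i$ and $-s_tW_i$ to that of $\beta_i$. Hence $\alpha_i$ wins.

Now $\alpha_i=\alpha_i'$, so $\Gamma_i$ stays zero. By Step 2, $\beta_i$ and then $\beta_i'$ are split. No register changes.

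*Step 5: a true guard.* After $\alpha_i$ is split, we have $\alpha_i'-\alpha_i=s_t$ and still $\Gamma_i=0$. The candidates are $\alpha_i'$ and $\beta_i$, again exactly tied under $B$. The writing term adds 0 and $s_tW_i$ to their slopes, so $\beta_i$ wins. After this split, $\Gamma_i=-s_t^2$.

If $i=6$, then $b_1$ has score $s_t^2\asymp3^{-4t}$, while all other scores are $O(3^{-23t/2})$. So $b_1$ is split and the spine ends.

Let $i\le5$. The unique best control covariate is $\alpha_i'$. By the definition of $\lambda_i$, its score is $\sim\kappa\lambda_i3^{-23t/2}$. If $r_{i,l}$ has level $5t-k$, its score is

$$\sim\kappa\,27^{-(5t-k)/2}\cdot\frac{81}{64}\lambda_i\omega_ls_t^2\ \sim\ \omega_l\,27^{k/2}\cdot\kappa\lambda_i3^{-23t/2}.$$

The factor $\omega_l27^{k/2}$ exceeds $5/4$ for $k\ge1$ and is at most $1/2$ for $k=0$. For distinct pairs $(l,k)$, the ratios of these factors are bounded away from 1. Thus the covariates of register $i$ are split, with a unique winner each time, until all have level exactly $5t$. This is the assignment $\tau_i=t$. Then $\alpha_i'$ is split, $\Gamma_i$ returns to zero, and $\beta_i'$ is split.

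*Step 6: the end of a round.* Unless the spine has ended, Steps 4 and 5 restore the hypothesis of Step 3 for the next switch. After switch 6, every $\Gamma_k$ is zero, and Step 2 shows that $\gamma_1,\dots,\gamma_M$ are split in order. All control levels are then $t+1$. The root satisfies the hypothesis for round $t_0$, so the induction is complete. ∎

**Lemma 6.** *On $\mathbb S_m$, the teachers $f_\eta$ and $h$ have the same limit tree, with the same gains at every node. Moreover $\sup_{\mathbb S_m}|f_\eta-b_1b_2|=o(1)$. The set $\mathcal C=\{x_j\le0\text{ for all }j\}$ has $P(\mathcal C)=1-o(1)$, and $f_\eta=b_1b_2$ on it.*

*Proof.* Given $v_0$, the sums $v_0+v_l$ modulo 1 are independent and uniform. Given $v_k$ with $k\ge1$, the sum $v_0+v_k$ is uniform modulo 1, and the other sums are independent and uniform given $(v_0,v_k)$. So, given any one $v_k$, the variables $U_1,\dots,U_d$ are independent and uniform on $[0,1]$.

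Repeated integration gives $E(s-U_1-\dots-U_{k-1})_+=s^k/k!$ for $0\le s\le1$. On $\mathbb S_m$ we have $\sum_jz_j=o(1)$. Hence the conditional mean of (4) is

$$\frac1{k!}\sum_{T\subseteq J}(-1)^{k-|T|}\Big(\sum_{j\in T}z_j\Big)^k=\prod_{j\in J}z_j ,$$

by inclusion and exclusion. Therefore $E[f_\eta\mid x,b,v_l]=h(x,b)$ for every $l$.

In a region where no $v_l$ has been split, splits on $x$ or $b$ thus have the same gains for both teachers, and splits on $v_l$ have gain zero. By induction no $v_l$ is ever split. Finally, each expression (4) is $O(\max_jz_j)$ and vanishes on $\mathcal C$, and $1-P(\mathcal C)\le d\,\delta_{t_0}$. ∎

**Theorem 1 (Simulation by a fixed ReLU teacher under the SSE criterion).** *Let $\eta\in[0,1]$, and let $f=f_\eta$ and $\mathbb S_m$ be as in Section 3. The following hold for every $m$.*

1. *Some tree with three splits explains more than 99% of $\mathrm{Var}_{\mathbb S_m}f$.*
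2. *If $H(m)=\infty$, then $XI_\infty(f,\mathbb S_m)<1\%$.*
3. *If $H(m)<\infty$, then $XI_\infty(f,\mathbb S_m)>99\%$, and every $I$ with $XI(I)\ge1\%$ contains the whole spine. In particular, $H(m)\le L(f,\mathbb S_m)<\infty$.*
4. *The largest-PXI rule stops if and only if $H(m)<\infty$. Every node it splits has a unique optimal split.*
5. *If $\eta$ is transcendental, for example $\eta=1/\pi$, every node of the infinite limit tree has a unique optimal split.*

*Proof.* By Lemma 6, $\mathrm{Var}_{\mathbb S_m}f=1+o(1)$. Splitting $b_1$ and then $b_2$ in both children leaves residual variance $o(1)$. This proves 1.

Suppose $I$ does not contain a spine node split on $b_1$. Then one of its predictive nodes lies on the spine and contains $\mathcal C$. Its contribution to the residual variance is at least

$$\min_c\int_{\mathcal C}(b_1b_2-c)^2\,dP=P(\mathcal C).$$

So its $PXI$ is $1-o(1)$, and $XI(I)=o(1)$, uniformly in $I$. By Lemmas 2 and 5, the spine reaches a split on $b_1$ if and only if $H(m)<\infty$. It then has at least $H(m)$ nodes, since each round contributes at least one. This proves 2 and the lower bound in 3. It also shows that the largest-PXI rule follows the spine.

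Suppose the split on $b_1$ is reached. Each child has $PXI=1/2+o(1)$. In each child, $b_2$ has gain 1 and every other gain is $o(1)$. The regions cut off earlier have total volume $o(1)$. The largest-PXI rule therefore splits these two children next, both on $b_2$, and $XI(I)$ rises to $1/2+o(1)$ and then to $1-o(1)$. This completes 3 and 4.

For 5 we work with $h$. By induction on the depth, each hinge interval is either some $[-1,\delta_u]$ or a subinterval of $(0,\infty)$ with algebraic endpoints. Indeed, on an interval of the second kind the feature is linear, and its unique optimal split is the midpoint. In both cases the feature mean and the feature's maximal gain are positive algebraic numbers.

The slope of $x_k$ is therefore a polynomial in $\eta$ with algebraic coefficients. For $1\le j\le d$, its coefficient of $\eta^j$ is zero if $j=k$ and positive otherwise. So these polynomials are nonconstant, and no two are proportional. Since $\eta$ is transcendental, the hinge scores are positive, transcendental and pairwise distinct.

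The binary scores are algebraic, so they cannot tie with a hinge score. When both binary covariates are available, $b_2$ has score zero. Hence the largest score belongs to a single covariate, whose optimal threshold is unique. ∎

**Corollary 1.** *For the fixed rational network $f_0$:*

1. *No algorithm distinguishes the rational regions with $XI_\infty<1\%$ from those with $XI_\infty>99\%$.*
2. *For every total computable function $\Psi$ from rational regions to integers, there are infinitely many $m$ with $XI_\infty(f_0,\mathbb S_m)>99\%$ and $L(f_0,\mathbb S_m)>\Psi(\mathbb S_m)$.*

*For a second fixed rational network with two hidden layers, it is undecidable whether the largest-PXI rule ever meets a node with two optimal splits.*

*Proof.* An algorithm as in 1 would decide whether $H(m)<\infty$. If 2 failed, all but finitely many halting inputs would satisfy $H(m)\le\Psi(\mathbb S_m)$, which again decides halting.

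For the last claim, apply Section 3.3 to $h+b_2\Gamma_6$ with $\eta=0$. On the spine, the hinge scores are unchanged, and both binary covariates have score $|\Gamma_6|$. Every spine split is unique until guard 6 holds and $\alpha_6,\beta_6$ have been split. At that node, $b_1$ and $b_2$ tie for the largest gain. ∎

**Corollary 2.** *Theorem 1 also holds for the classifier $\tilde f=\mathrm{sign}(0.999f_\eta+1-2U_d)$ under the size-weighted Gini criterion.*

*Proof.* For labels $\pm1$, Gini impurity is half the variance, so the Gini and SSE criteria give the same tree and the same indices. The variable $U_d$ does not occur in $f_\eta$, and $|0.999f_\eta|\le1$. Hence $E[\tilde f\mid x,b,v_l]=0.999\,h$ for every $l$.

The limit tree is unchanged, all gains are multiplied by $0.999^2>0.99$, and $\mathrm{Var}_{\mathbb S_m}\tilde f=1-o(1)$. Spine nodes and the two children of the split on $b_1$ have label mean $o(1)$, so their $PXI$ values remain $1-o(1)$ and $1/2+o(1)$. The conclusions follow as before. ∎

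**Theorem 2 (Size of the pseudo-data).** *Let $H(m)<\infty$, and let $R$ be the first spine node of round $t^*$ for the teacher $f_\eta$. Suppose a rule selects a covariate using only $n$ independent uniform pseudo-observations from $R$. Assume it is symmetric, meaning that permuting the continuous columns of the data permutes the distribution of its choice in the same way. If it selects the optimal covariate with probability at least $1/2$, then*

$$n\ge\frac{3^{H(m)}}{8d}.$$

*In particular, the required $n$ has no computable bound over the halting inputs.*

The theorem covers a single stump and also a vote among repeated stumps, with ties broken uniformly at random. For a vote, $n$ counts the observations in all repetitions.

*Proof.* All hinge levels in $R$ are at least $t^*\ge H(m)$. The probability that some observation lies outside $\mathcal C$ is therefore at most $nd\,\delta_{t^*}\le2nd\,3^{-H(m)}$.

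Given that all observations lie in $\mathcal C$, the responses equal $b_1b_2$. The $d$ hinge columns are then identically distributed, and independent of each other and of the remaining data. By symmetry each is selected with conditional probability at most $1/d\le1/4$.

The optimal covariate at $R$ is $\alpha_0$ or $\alpha_0'$, which is a hinge covariate. Thus $1/2\le1/4+2nd\,3^{-H(m)}$. The last claim follows as in Corollary 1. ∎

**Theorem 3 (Computable bounds for polynomial and ensemble teachers under the SSE criterion).**

1. *There is an algorithm with the following property. Given a rational region $\mathbb S$, a polynomial $f$ with rational coefficients and positive variance on $\mathbb S$, and a rational $\varepsilon>0$, it returns $I$ with $XI(I)\ge XI_\infty(f,\mathbb S)-\varepsilon$. Hence $XI_\infty$ is computable. Taking $\varepsilon=1\%$ gives a computable bound $|I|$ on $L$ that is valid whenever $XI_\infty>71\%$.*
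2. *If $f$ is constant on each cell of a finite axis-aligned grid, as an ensemble of axis-aligned trees is, then the limit tree has fewer splits than the grid has cells.*

*Proof.* For 1, the gains are rational functions of the threshold with real algebraic coefficients. Every finite part of the limit tree can therefore be computed exactly, by the decidability of the theory of real closed fields (Tarski, 1951). It remains to find a computable certificate that little variance is left to explain.

Call a set $J$ of covariates *closed* at $R$ if

$$E_R[f\mid x_J,x_j]=E_R[f\mid x_J]\quad\text{for all }j\notin J,$$

where $x$ now denotes all covariates. This is a finite list of polynomial identities, so it is decidable. The set of all covariates is closed.

If $J$ is closed, every split outside $J$ has gain zero, and $J$ remains closed after a split in $J$. So the entire subtree below $R$ uses only covariates in $J$, and it reduces the variance on $R$ by at most $\mathrm{Var}_R\,E_R[f\mid x_J]$.

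Let $I_k$ be the set of split nodes of depth less than $k$, and put

$$\Xi_k=\sum_{R\text{ predictive for }I_k}P(R)\min_{J\text{ closed at }R}\mathrm{Var}_R\,E_R[f\mid x_J].$$

This number is algebraic and computable, and $XI_\infty-XI(I_k)\le\Xi_k/\mathrm{Var}_{\mathbb S}f$. The algorithm returns the first $I_k$ for which the right side is at most $\varepsilon$. We show that $\Xi_k\to0$ by following limiting cells, as Scornet, Biau and Vert (2015) do for additive functions.

First, optimal splits of polynomials of bounded degree are balanced. Rescale the interval to $[0,1]$, and normalize a nonconstant conditional mean to have mean zero and supremum norm 1. Such polynomials form a compact set on which the maximal gain is continuous and positive, hence at least some $c>0$. Since each gain is at most $4\min(\nu,1-\nu)$, an optimal split has $\min(\nu,1-\nu)\ge c/4$.

Let $R_k(x)$ be the predictive node of $I_k$ that contains $x$. If the branch through $x$ terminates, the empty set is closed at its last node, and the minimum in $\Xi_k$ is eventually zero at $x$.

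Otherwise, let $J$ be the set of covariates split infinitely often on this branch. By balance, their intervals shrink to the point $x_J$. The other factors of $R_k(x)$ are eventually equal to a fixed region $R'$. Since $f$ is Lipschitz, the gains of splits in $J$ tend to zero. These splits are eventually the optimal ones, so all gains tend to zero.

For $j\notin J$, let $f_j(x_J,x_j)$ be the average of $f$ over the remaining factors of $R'$. On $R_k(x)$, the conditional mean of $f$ given covariate $j$ converges uniformly to $f_j(x_J,\cdot)$. All gains of this limit vanish, so it is constant. Thus $x_J$ lies in the algebraic set

$$Z(J,R')=\{y: f_j(y,\cdot)\text{ is constant for every }j\notin J\}.$$

The tree gives rise to only countably many pairs $(J,R')$, and each $Z(J,R')$ is either a null set or the whole space. So for almost every $x$ with an infinite branch, it is the whole space. Then $J$ is closed at $R_k(x)$ for large $k$, and $\mathrm{Var}_{R_k(x)}E_{R_k(x)}[f\mid x_J]\to0$ by the Lipschitz property. Dominated convergence gives $\Xi_k\to0$.

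Part 2 is the familiar boundary-point property of greedy splits (compare Fayyad and Irani, 1992). Between consecutive grid lines, the square root of the gain is $|\ell(\nu)|/\sqrt{\nu(1-\nu)}$ with $\ell$ affine. Suppose a maximum $c>0$ were attained strictly between them. Then the strictly convex function $|\ell(\nu)|-c\sqrt{\nu(1-\nu)}$ would have an interior maximum, which is impossible. So all optimal splits lie on grid lines, and every node is a nonempty union of grid cells. ∎

## References

Alur, R. and D. L. Dill (1994). A theory of timed automata. *Theoretical Computer Science* 126, 183–235.

Andrade, G. P., R. Frongillo, and G. Piliouras (2023). No-regret learning in games is Turing complete. In *ACM Conference on Economics and Computation*.

Banerjee, M. and I. W. McKeague (2007). Confidence sets for split points in decision trees. *Annals of Statistics* 35, 543–574.

Beigel, R., N. Reingold, and D. Spielman (1995). PP is closed under intersection. *Journal of Computer and System Sciences* 50, 191–202.

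Blanc, G., J. Lange, and L.-Y. Tan (2020). Top-down induction of decision trees: rigorous guarantees and inherent limitations. In *Innovations in Theoretical Computer Science*.

Breiman, L., J. Friedman, R. Olshen, and C. Stone (1984). *Classification and Regression Trees*. Wadsworth.

Caro, M. C. (2021). From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382.

Chi, C.-M., P. Vossler, Y. Fan, and J. Lv (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50, 3415–3438.

Fayyad, U. M. and K. B. Irani (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning* 8, 87–102.

Klusowski, J. M. (2019). Analyzing CART. arXiv:1906.10086.

Klusowski, J. M. and P. M. Tian (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119, 525–537.

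Lu, X. and J. J. Lee (2022). Knowledge distillation decision tree for unravelling black-box machine learning models. arXiv:2206.04661.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Scornet, E., G. Biau, and J.-P. Vert (2015). Consistency of random forests. *Annals of Statistics* 43, 1716–1741.

Sehra, S., D. Flores, and G. D. Montañez (2021). Undecidability of underfitting in learning algorithms. arXiv:2102.02850.

Tan, Y. S., J. M. Klusowski, and K. Balasubramanian (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Xu, Z., Y. Cai, and Y. S. Tan (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

Zhou, Y., P. Xu, and G. Hooker (2022). A generic approach for reproducible model distillation. arXiv:2211.12631.

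Zhou, Y., Z. Zhou, and G. Hooker (2018). Approximation trees: statistical stability in model distillation. arXiv:1808.07573.
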